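# Joint Time-Frequency Scattering of Frequency-Modulated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Much of the information in an audio signal is carried by the variation of its pitch. Andén, Lostanlen, and Mallat approximated the joint time-frequency scattering transform of an exponential chirp by a ridge whose position gives the chirp rate. On that ridge, however, their error bound is at least of the order of the leading term. We identify the correct leading term and bound its error for every Lipschitz pitch contour, with a harmonic, inharmonic, or random carrier. For exponential chirps, two of the three earlier error terms disappear. The third is reduced from first to second order for Morlet wavelets, which is optimal. When the two second-order wavelets coincide, the ridge is an exact axis of symmetry of the leading term, so the chirp rate can be estimated without knowing the carrier. For sums of tones whose frequencies may cross, the coefficients approximate a smoothed joint distribution of pitch and chirp rate. In the limit, they determine this distribution at all nonzero rates.

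## I. Introduction

Spoken syllables, glissandi, and bird calls are often distinguished by how fast their pitch rises or falls. A representation used for classifying such sounds should retain this chirp rate, even after averaging in time.

The joint time-frequency scattering transform of Andén, Lostanlen, and Mallat [1], [2] was designed to do so. It combines the scattering transform [3], [4] with the cortical model of Chi et al. [5]. Formal calculations for harmonic sounds with resolved partials predict a ridge of large coefficients along a line determined by the chirp rate [2], [6]. Experiments confirm that this rate can be regressed from the coefficients [7]. To our knowledge, the only such formula with a proved error bound is [1, Theorem 1], which concerns a single exponential chirp. Section III-A shows that this bound is too large to locate the ridge.

This work replaces that approximation and extends it to the time-warped signals of Section II. These include periodic waveforms of arbitrary shape [8] and deformed stationary processes [9]–[11]. Time warping is known to act on the wavelet transform approximately as a translation in scale [9]–[11]. Section III-B carries this through both modulus nonlinearities, without requiring the partials to be resolved.

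Section III-C returns to exponential chirps. Pointwise expansions of the wavelet transform of a modulated tone are classical [12]–[14]. We control them over the whole time-frequency plane and obtain the exact order of the scattering error.

Section IV recovers chirp rates from the coefficients, first for one component with an unknown carrier and then for several tones that may cross. Chirplet methods estimate the rates of crossing components at each instant, using phase information [15], [16]. Here only time-averaged moduli are available, so we recover the distribution of these rates within the averaging window.

## II. Scattering of Time-Warped Signals

Section II-A recalls the joint scattering transform. The signals to which we apply it are described in Section II-B.

### A. Joint Scattering Transform

We write $\hat g(\omega)=\int g(t)e^{-2\pi i\omega t}dt$ and $g_\lambda(t)=2^\lambda g(2^\lambda t)$. A filter $g$ is *localized* if it is absolutely continuous and $\int(1+u^2)(|g|+|g'|)\,du<\infty$.

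The first-order wavelet $\psi$ is localized and has zero mean. The second-order wavelets $\psi^{\rm t}$ and $\psi^{\rm f}$ are integrable, and $\psi^{\rm t}$ is locally absolutely continuous. The window $\phi\ge0$ is bounded with unit integral, and $\phi_T(t)=T^{-1}\phi(t/T)$. Constants $C$ depend only on these four filters. The main example is the Morlet wavelet,
$$\hat\psi(\omega)=e^{-b(\omega^2+1)/2}(e^{b\omega}-1),\qquad b>0,$$
whose quality factor $Q$ grows like $\sqrt b$.

For $\mu,\ell\in\mathbb R$ and spin $s=\pm1$, let $\psi^{\rm f}_{\ell,s}(\lambda)=2^\ell\psi^{\rm f}(s2^\ell\lambda)$ and $\Psi(t,\lambda)=\psi^{\rm t}_\mu(t)\psi^{\rm f}_{\ell,s}(\lambda)$. Following [1], the scalogram and the second-order joint coefficients are
$$X(t,\lambda)=|x*\psi_\lambda(t)|,\qquad S_2x(t,\lambda,\mu,\ell,s)=|X*\Psi(\cdot,\lambda)|*\phi_T(t).$$

### B. Signal Model

We consider signals
$$x(t)=a(t)\,z(\xi(t)),\qquad \xi'(t)=2^{p(t)}.\tag{1}$$
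The pitch contour $p$ is $L$-Lipschitz, and $\alpha=p'$ is the chirp rate. The amplitude $0\le a\le1$ is $\Lambda$-Lipschitz. The carrier $z$ is a measurable random process with $\mathbb E|z(\theta)|\le1$. For deterministic $z$, all expectations may be erased.

Let $Z(\theta,\eta)=|z*\psi_\eta(\theta)|$. We assume that the mean scalogram
$$G(\eta)=\lim_{h\to\infty}\frac1h\int_0^h\mathbb EZ(\theta,\eta)\,d\theta$$
exists, and we measure the fluctuations around it by
$$d(h)=\sup_{\theta,\eta}\ \mathbb E\Big|\int_0^1Z(\theta+hv,\eta)\,dv-G(\eta)\Big|,\qquad h\ge0.$$

For the pure tone $z(\theta)=e^{2\pi i\theta}$, we have $G(\eta)=|\hat\psi(2^{-\eta})|$ and $d(0)=0$. For any bounded waveform of period $1$, we have $d(1)=0$. For almost periodic functions and ergodic noises, Lemma 3 shows that $d(h)\to0$ as $h\to\infty$.

## III. Frequency Modulation

Section III-A explains why the known chirp formula is inconclusive. A different leading term is given in Section III-B for all signals of the form (1). Section III-C determines its accuracy for exponential chirps.

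### A. Loss of Accuracy on the Ridge

Let $x(t)=\exp(2\pi i\,2^{\alpha t})$ with $\alpha>0$, and define $t_0(\lambda)$ by $p(t_0(\lambda))=\lambda$. Suppose that $\psi$ has compact support, that $\psi^{\rm f}$ is supported in $[-A,A]$, and that $\psi^{\rm t}(t)=|\psi^{\rm t}(t)|e^{2\pi it}$ is Lipschitz. With $c_0=\int G$, Theorem 1 of [1] states that
$$S_2x=\frac{c_0}{\alpha}\,\big(|\psi^{\rm t}_\mu|*\phi_T\big)(t-t_0(\lambda))\,\Big|\hat\psi^{\rm f}\Big(-\frac{s2^{\mu-\ell}}{\alpha}\Big)\Big|+\varepsilon,\tag{2}$$
$$|\varepsilon|\le C\big(\alpha2^{-\lambda+2^{-\ell}A}+2^{2\mu}\alpha^{-2}+2^{2\mu-\ell}\alpha^{-2}\big).\tag{3}$$

The predicted ridge is $s2^{\mu-\ell}=-\alpha$. There, the leading term is $O(2^\mu/\alpha)$, while the last term of (3) equals $C2^\mu/\alpha$. If $\psi^{\rm f}$ has zero mean, then $|\hat\psi^{\rm f}(\omega)|\le C|\omega|$, so the leading term is at most $C2^{2\mu-\ell}\alpha^{-2}$ for *all* parameters. The statement then remains true with its leading term deleted.

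The difficulty comes from treating the envelope of one second-order wavelet as constant over the support of the other. On the ridge, the two have comparable lengths when measured along the chirp. Both must therefore be kept.

### B. Arbitrary Pitch Contours

We define
$$H=G*\psi^{\rm f}_{\ell,s},\qquad R(\eta,\rho)=\int H(\eta+\rho u)\,\psi^{\rm t}(u)\,du,$$
and take as leading term
$$M(t,\lambda,\mu,\ell,s)=\int a(v)\,\big|R\big(\lambda-p(v),2^{-\mu}\alpha(v)\big)\big|\,\phi_T(t-v)\,dv.\tag{4}$$
Each instant $v$ contributes only through its amplitude, pitch, and chirp rate. The error involves three quantities:
$$\mathcal E(\lambda)=\int\min\big(1,(L+\Lambda)2^{\gamma-\lambda}\big)\,|\psi^{\rm f}_{\ell,s}(\gamma)|\,d\gamma,$$
$$P=\iint\frac{|\psi^{\rm t}(u)|+|(\psi^{\rm t})'(u)|}{\xi'(v-2^{-\mu}u)}\,\phi_T(t-v)\,du\,dv,$$
$$\Omega=2^\mu\iint\big|p(v-2^{-\mu}u)-p(v)+2^{-\mu}u\,\alpha(v)\big|\,|\psi^{\rm t}(u)|\,\phi_T(t-v)\,du\,dv.$$
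Here $P$ is a local average of the pitch period, and $\Omega$ measures the change in chirp rate over a duration $2^{-\mu}$. We use the convention $0\cdot\infty=0$.

**Theorem 1.** *Let $x$ be given by (1). For all $t,\lambda,\mu,\ell,s$, and $T$, we have $S_2x=M+\varepsilon_1+\varepsilon_2+\varepsilon_3$, where*
$$\mathbb E|\varepsilon_1|\le C\,\mathcal E(\lambda),\qquad \mathbb E|\varepsilon_2|\le C\inf_{h\ge0}\big[d(h)+h(2^\mu+L+\Lambda)P\big].$$
*The term $\varepsilon_3$ is deterministic and, for $1\le q\le\infty$, satisfies*
$$\|\varepsilon_3\|_{L^q(d\lambda)}\le2^{-\mu}\big(\Lambda\|u\psi^{\rm t}\|_1\|H\|_q+\Omega\|H'\|_q\big).\tag{5}$$

Appendix A contains the proof. The first error comes from linearizing $\xi$ over a first-order wavelet. The second comes from beats between unresolved partials, or from noise. It vanishes for a pure tone and is $O((2^\mu+L+\Lambda)P)$ for a periodic carrier.

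The third error vanishes when $a$ and $\alpha$ are constant. If $\psi^{\rm t}$ is localized, then $\Omega\le C2^{-\mu}\|\alpha'\|_\infty$ for Lipschitz $\alpha$, and dominated convergence gives $\Omega\to0$ as $\mu\to\infty$ for every Lipschitz $p$. No bound contains a negative power of $\alpha$, so the theorem also covers vibrato, where $\alpha$ changes sign.

### C. Exponential Chirps

Let $x(t)=\exp(2\pi i\operatorname{sgn}(\alpha)2^{\alpha t})$ with $\alpha\ne0$. The sign keeps the instantaneous frequency positive, and $p(t)=\alpha t+\log_2(|\alpha|\log2)$. We set $K_n=\int2^{n\gamma}|\psi^{\rm f}_{\ell,s}(\gamma)|\,d\gamma$. We call $\psi$ *regular* if it is smooth and if it and all its derivatives are $O(e^{-c|u|})$ for every $c$.

**Theorem 2.** *The exponential chirp satisfies the following.*

*(a) For all parameters, $|S_2x-M|\le CK_1|\alpha|2^{-\lambda}$.*

*(b) If $\psi$ is regular, then*
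$$|S_2x-M|\le CK_n\,\big(|\alpha|2^{-\lambda}\big)^n\,\min\Big(1,\frac1{|\alpha|T}\Big)\tag{6}$$
*holds with $n=1$. If $\psi$ is a Morlet wavelet, it also holds with $n=2$.*

*(c) These exponents are optimal. Let $\psi^{\rm t},\psi^{\rm f}$ be Morlet wavelets, let $\phi$ be Gaussian, and fix $\alpha,s,T$. Suppose either that $n=2$ and $\psi$ is a Morlet wavelet, or that $n=1$, $\psi$ is regular, and $\hat\psi$ is not a constant multiple of a real function. Then, for almost every $(\mu,\ell)$,*
$$\liminf_{\lambda\to\infty}\ 2^{n\lambda}\sup_t|S_2x-M|>0.$$

This is proved in Appendix B. The bounds do not depend on $\mu$. For a Gaussian window, $|\alpha|TM$ tends to $\phi(0)\|R(\cdot,2^{-\mu}\alpha)\|_1$ as $T\to\infty$. The last factor in (6) thus makes the error decay with $T$ at the same rate as the leading term.

Part (a) contains the theorem of [1]. Under the hypotheses of Section III-A, $K_1\le C2^{2^{-\ell}A}$, which gives the first term of (3). With $\rho=2^{-\mu}\alpha$, we also have
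$$R(\eta,\rho)=\rho^{-1}\iint G(y)\,\psi^{\rm f}_{\ell,s}(\gamma)\,\psi^{\rm t}\Big(\frac{y+\gamma-\eta}{\rho}\Big)\,dy\,d\gamma.$$
Deleting $y$ from the argument of $\psi^{\rm t}$ costs $C\rho^{-2}$. Deleting $\gamma$ from the argument of its envelope costs $C2^{-\ell}\rho^{-2}$. What remains is $c_0\rho^{-1}\psi^{\rm t}(-\eta/\rho)\hat\psi^{\rm f}(-s2^{-\ell}/\rho)$, which yields (2). The last two terms of (3) therefore arise only from simplifying $M$.

## IV. Chirp Rate Recovery

We now read chirp rates from the coefficients. Section IV-A treats a constant rate and an unknown carrier. Section IV-B treats several tones with varying rates.

### A. Symmetry of the Ridge

Let $p$ be affine with slope $\alpha\neq0$, and set $\beta_0=\log_2|\alpha|$. We fix $t$, $\lambda$, $\sigma\in\mathbb R$, and $s=-\operatorname{sgn}\alpha$. Denote by $S(\beta)$ and $m(\beta)$ the values of $S_2x$ and $M$ at
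$$\mu=\sigma+\beta/2,\qquad\ell=\sigma-\beta/2.$$
This line meets the predicted ridge at $\beta=\beta_0$.

**Theorem 3.** *Let $\psi^{\rm t}=\psi^{\rm f}=g$ be localized with zero mean. For every carrier and amplitude, $m$ is continuous, vanishes at $\pm\infty$, and satisfies*
$$m(2\beta_0-\beta)=m(\beta).$$
*Suppose that $0<\tau<\max m$, and let $B$ be a bounded interval containing $\{m>\tau\}$. Set*
$$W=\int(m-\tau)_+\,d\beta,\qquad\hat\beta=\frac{\int_B\beta\,(S-\tau)_+\,d\beta}{\int_B(S-\tau)_+\,d\beta}.$$
*If $\|S-m\|_{L^1(B)}\le W/2$, then $|\hat\beta-\beta_0|\le2|B|\,W^{-1}\|S-m\|_{L^1(B)}$.*

The proof is in Appendix C. To see the resulting rates, take Morlet wavelets, a Gaussian window, and $a=1$. Let $\lambda\to\infty$ with $\lambda-p(t)$ fixed. Then $m$ does not change and $P=O(2^{-\lambda})$. By Theorems 1 and 2, $2^{\hat\beta}$ estimates $|\alpha|$ with relative error $O(2^{-2\lambda})$ for a pure tone and $O(2^{-\lambda})$ for a periodic carrier. For the carriers of Lemma 3, the error tends to zero in probability.

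### B. Polyphonic Signals

Let $x=\sum_{j=1}^Ja_je^{2\pi i\xi_j}$. Each term is of the form (1), with its own $p_j$, $\alpha_j$, and $\Omega_j$. The joint distribution of pitch and chirp rate around $t$ is the measure $\nu$ given by
$$\int f\,d\nu=\sum_j\int f(p_j(v),\alpha_j(v))\,a_j(v)\,\phi_T(t-v)\,dv.$$
We show that the coefficients smooth $\nu$ with the kernel
$$k(r)=\int\Big|\int\psi^{\rm f}(y-ru)\,\psi^{\rm t}(u)\,du\Big|\,dy.$$

Here $G(\eta)=|\hat\psi(2^{-\eta})|$, and we assume $c_0=\int G>0$. The bandwidth of $\psi$ is $w=c_0^{-1}\int|\eta|G(\eta)\,d\eta$, which is $O(1/Q)$ for Morlet wavelets. With $\Delta=2^{-\ell}+L2^{-\mu}$, the overlap between components is measured by
$$\Gamma(v)=\sum_{i<j}\min\Big(1,\frac{\Delta}{|p_i(v)-p_j(v)|}\Big),\qquad\bar\Gamma=\big(\Gamma+\Gamma*|\psi^{\rm t}_\mu|\big)*\phi_T(t).$$

**Theorem 4.** *Let $\psi^{\rm t},\psi^{\rm f}$ be localized and $2^\ell w\le1$. For every integrable $1$-Lipschitz function $\chi$ with $|\chi|\le1$,*
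$$\begin{aligned}&\Big|\frac1{c_0}\int\chi(\lambda)\,S_2x\,d\lambda-\int\chi(\lambda)\,k(-s2^{\ell-\mu}\alpha)\,d\nu(\lambda,\alpha)\Big|\\&\quad\le\frac{CJ}{c_0}\int|\chi|\,\mathcal E\,d\lambda+C'\Big[J(2^\ell w+\Lambda2^{-\mu}+\Delta)+2^{\ell-\mu}\sum_j\Omega_j+\bar\Gamma\Big],\end{aligned}\tag{7}$$
*where $C'$ depends only on $\psi^{\rm t}$ and $\psi^{\rm f}$.*

Let $x_N$ denote $x$ transposed by $N$ octaves, so that $\xi_j$ is replaced by $2^N\xi_j$.

**Corollary 1.** *Let all three wavelets be Morlet wavelets, with $\psi^{\rm t}=\psi^{\rm f}$ fixed and $\psi$ of quality factor $Q$. Suppose that $\{p_i=p_j\}$ has measure zero for $i\ne j$. For $\chi$ as above and $r\ne0$, put $\mathcal K_\chi(r)=\int\chi(\lambda)k(r\alpha)\,d\nu$. Then, for all $\beta$ and $s$,*
$$\lim_{\ell\to\infty}\limsup_{Q\to\infty}\limsup_{N\to\infty}\Big|\frac1{c_0}\int\chi(\lambda)\,S_2x_N(t,\lambda+N,\ell+\beta,\ell,s)\,d\lambda-\mathcal K_\chi(-s2^{-\beta})\Big|=0.$$
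*Moreover, the functions $\mathcal K_\chi$ determine $\nu$ on $\{\alpha\ne0\}$.*

Both results are proved in Appendix D. The contours need only be Lipschitz, they may cross, and the signs of their slopes are recovered.

The kernel $k$ gives the shape of the ridge. Suppose that both second-order wavelets are nonnegative envelopes multiplied by $e^{2\pi iu}$. The inner integrand of $k(r)$ then has phase $2\pi(y+(1-r)u)$, which is constant in $u$ only for $r=1$. By the equality case of the triangle inequality, $k$ has its unique maximum at $r=1$, that is, at $s2^{\mu-\ell}=-\alpha$.

The position predicted in [1] is thus correct, but the profile is different. For Gabor filters with Fourier transform $e^{-b(\omega-1)^2/2}$, multiplying two Gaussians gives
$$k(r)=\exp\Big(-\frac{b(1-r)^2}{2(1+r^2)}\Big),$$
whereas the leading term of (2) would give $\exp(-b(1-r)^2/(2r^2))$. Near its peak, the true ridge is wider by a factor $\sqrt2$.

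## V. Conclusion

The joint scattering coefficients of a time-warped signal are approximated by (4), which depends on the modulation only through the local distribution of pitch and chirp rate. For exponential chirps and Morlet wavelets, the error is of second order in $|\alpha|2^{-\lambda}$, and this order cannot be improved. This accuracy suffices to locate the ridge and to estimate chirp rates from it.

Optimality has been shown only for exponential chirps. Corollary 1 gives uniqueness in a limit, and the stable recovery of $\nu$ from finitely many filters remains to be studied.

## Appendix A

The first lemma is a variant of the time-warping approximations in [9]–[11]. We move the deformation onto the wavelet, as in [3], so that no regularity of $z$ is needed.

**Lemma 1.** *For $x$ as in (1),*
$$\mathbb E\big|x*\psi_\lambda(t)-a(t)\,z*\psi_{\lambda-p(t)}(\xi(t))\big|\le C\min\big(1,(L+\Lambda)2^{-\lambda}\big).$$

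*Proof.* The bound $2\|\psi\|_1$ is immediate. Put $c=2^{-\lambda}$ and $\delta=Lc$. In
$$x*\psi_\lambda(t)=\int a(t-cu)\,z(\xi(t-cu))\,\psi(u)\,du,$$
replacing $a(t-cu)$ by $a(t)$ costs at most $\Lambda c\|u\psi\|_1$. Let
$$v(u)=\frac{\xi(t)-\xi(t-cu)}{c\,\xi'(t)},\qquad f(v)=z\big(\xi(t)-c\,\xi'(t)v\big).$$
It remains to compare $\int f(v(u))\psi(u)\,du$ with $\int f\psi=z*\psi_{\lambda-p(t)}(\xi(t))$. They agree if $\delta=0$.

Otherwise, let $I=[-1/\delta,1/\delta]$. Since $v(0)=0$ and $v'(u)=2^{p(t-cu)-p(t)}$, on $I$ we have
$$v'\le2,\qquad|v'-1|\le\delta|u|,\qquad|v-u|\le\delta u^2/2\le|u|/2.$$
Restrict the first integral to $I$ and the second to $v(I)$. Both sets contain $[-1/(2\delta),1/(2\delta)]$, so this costs at most $4\delta\|u\psi\|_1$. After a change of variables, the remaining difference has mean modulus at most
$$\int_I|\psi(v(u))v'(u)-\psi(u)|\,du\le\delta\|u\psi\|_1+2\int_I\Big|\int_u^{v(u)}\psi'(y)\,dy\Big|\,du.$$
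If $y$ lies between $u$ and $v(u)$, then $|u|\le2|y|$, and so $|u-y|\le2\delta y^2$. By Fubini's theorem, the last term is at most $8\delta\|y^2\psi'\|_1$. ∎

Differentiating $\psi_\eta$ in $\eta$ gives $\|\psi_\eta-\psi_{\eta'}\|_1\le C|\eta-\eta'|$. Hence
$$\mathbb EZ\le C,\qquad\mathbb E|Z(\theta,\eta)-Z(\theta,\eta')|\le C|\eta-\eta'|,\tag{8}$$
and $G$ is bounded and Lipschitz. The next lemma is a form of the classical averaging principle for a fast phase.

**Lemma 2.** *If $g$ is integrable and locally absolutely continuous, then for all $\lambda$ and $h\ge0$,*
$$\mathbb E\Big|\int\big[Z(\xi(u),\lambda-p(u))-G(\lambda-p(u))\big]g(u)\,du\Big|\le d(h)\|g\|_1+Ch\int\frac{L|g|+|g'|}{\xi'}\,du.$$

*Proof.* The case $h=0$ follows from the definition of $d$. Let $h>0$ and assume that the right side is finite. Then $g/\xi'$ and its derivative are integrable, so $g/\xi'$ vanishes at $\pm\infty$. Define
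$$\Phi_\theta(\xi(u))=Z(\theta,\lambda-p(u))\,g(u)/\xi'(u),$$
and set $\Phi_\theta=0$ outside $\xi(\mathbb R)$. Let $V$ be the image under $\xi$ of the measure $C(L|g|+|g'|)\,du/\xi'$. By (8) and the product rule,
$$\mathbb E|\Phi_\theta(\theta_2)-\Phi_\theta(\theta_1)|\le V([\theta_1,\theta_2])$$
for all $\theta$ and $\theta_1\le\theta_2$. For $0\le y\le h$, we have
$$\int Z(\xi(u),\lambda-p(u))\,g(u)\,du=\int\Phi_{\theta+y}(\theta+y)\,d\theta,$$
$$\int Z(\xi(u)+y,\lambda-p(u))\,g(u)\,du=\int\Phi_{\theta+y}(\theta)\,d\theta.$$
These differ in mean modulus by at most $\int V([\theta,\theta+y])\,d\theta\le hV(\mathbb R)$. The average of the second over $y\in[0,h]$ is, in mean modulus, within $d(h)\|g\|_1$ of $\int G(\lambda-p(u))g(u)\,du$. ∎

**Lemma 3.** *Let $z$ be a Bohr almost periodic function, or a stationary ergodic process that is continuous in mean. Then $G$ exists and $d(h)\to0$ as $h\to\infty$.*

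*Proof.* We work in the space of almost periodic functions with the uniform norm, or in the $L^1$ space generated by the process. In both, shifts form a strongly continuous group of isometries. Their averages $A_h$ over $[0,h]$ converge strongly to the mean, by Bohr's mean value theorem or by the mean ergodic theorem.

The element $z*\psi_\eta$ depends continuously on $\eta$. As $\eta\to\infty$, it tends to zero by strong continuity and $\int\psi=0$. It also tends to zero as $\eta\to-\infty$. Indeed, $\|(z-A_hz)*\psi_\eta\|\le h2^\eta\|\psi'\|_1$, and $A_hz$ tends to a constant, which $\psi_\eta$ annihilates. The family $\{Z(\cdot,\eta)\}_\eta$ is therefore relatively compact, and the contractions $A_h$ converge uniformly on it. ∎

*Proof of Theorem 1.* Let
$$\tilde X(t,\lambda)=a(t)Z(\xi(t),\lambda-p(t)),\qquad Y(t,\lambda)=a(t)G(\lambda-p(t)).$$
In the definition of $S_2x$, replace $X*\Psi(v,\lambda)$ successively by $\tilde X*\Psi$, by $Y*\Psi$, and by $a(v)R(\lambda-p(v),2^{-\mu}\alpha(v))$. Call the resulting errors $\varepsilon_1,\varepsilon_2,\varepsilon_3$. Each is bounded by the $\phi_T$-average of the modulus of the corresponding difference.

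Lemma 1 bounds $\mathbb E|X-\tilde X|$, and convolving with $|\Psi|$ bounds $\varepsilon_1$. For $\varepsilon_2$, apply Lemma 2 at $\lambda-\gamma$ with $g(u)=a(u)\psi^{\rm t}_\mu(v-u)$. Then integrate against $|\psi^{\rm f}_{\ell,s}(\gamma)|\phi_T(t-v)$.

Finally,
$$Y*\Psi(v,\lambda)=\int a(v-2^{-\mu}u)\,H\big(\lambda-p(v-2^{-\mu}u)\big)\,\psi^{\rm t}(u)\,du.$$
We replace $a(v-2^{-\mu}u)$ by $a(v)$ and $p(v-2^{-\mu}u)$ by $p(v)-2^{-\mu}u\alpha(v)$. Since $\|H(\cdot+y)-H\|_q\le|y|\|H'\|_q$, Minkowski's inequality shows that
$$\int\big\|Y*\Psi(v,\cdot)-a(v)R(\cdot-p(v),2^{-\mu}\alpha(v))\big\|_q\,\phi_T(t-v)\,dv\tag{9}$$
is at most the right side of (5). ∎

## Appendix B

For the exponential chirp, put $\delta=\alpha2^{-\lambda}\log2$ and $\eta=\lambda-p(t)$. Direct substitution gives $x*\psi_\lambda(t)=x(t)F(2^{-\eta},\delta)$, where
$$F(\omega,\delta)=\int e^{-2\pi i\omega v(u,\delta)}\psi(u)\,du,\qquad v(u,\delta)=\int_0^ue^{-\delta y}\,dy.$$
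Thus $X(t,\lambda)-Y(t,\lambda)=D(\eta,\delta)$, where $D(\eta,\delta)=|F(2^{-\eta},\delta)|-G(\eta)$.

**Lemma 4.** *Let $\psi$ be regular and $n=1$, or let $\psi$ be a Morlet wavelet and $n=2$. For all real $\delta$,*
$$\|D(\cdot,\delta)\|_\infty+\|D(\cdot,\delta)\|_1\le C|\delta|^n.$$
*Wherever $\hat\psi(\omega)\ne0$, with $\omega=2^{-\eta}$, the limit $G_n(\eta)=\lim_{\delta\to0}\delta^{-n}D(\eta,\delta)$ exists. It satisfies $|G_n(\eta)|\le C2^{-|\eta|}$ and is given by*
$$G_1=\frac{\omega\operatorname{Im}(\overline{\hat\psi}\,\hat\psi'')}{4\pi|\hat\psi|},\qquad G_2=\frac1{32\pi^2}\Big(\frac{\omega^2(\hat\psi'')^2}{\hat\psi}-\omega^2\hat\psi''''-\frac43\,\omega\hat\psi'''\Big).$$

*Proof.* First let $|\delta|\le1$. Every derivative of $v$ is then $O(e^{2|u|})$. For $j\ge1$, $\partial_\delta^jF$ is a sum of terms $\omega^k\int e^{-2\pi i\omega v}\Pi\psi\,du$, where $1\le k\le j$ and $\Pi$ is a polynomial in derivatives of $v$. These terms are $O(\omega)$ for $\omega\le1$. For $\omega\ge1$, we integrate by parts $j+1$ times using
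$$e^{-2\pi i\omega v}=(-2\pi i\omega)^{-1}e^{\delta u}\,\partial_ue^{-2\pi i\omega v}.$$
Since $\psi$ is regular, we obtain
$$|\partial_\delta^jF|\le C_j\min(\omega,\omega^{-1})=C_j2^{-|\eta|}.\tag{10}$$
Expanding $v=u-\delta u^2/2+\delta^2u^3/6-\cdots$ gives
$$F=\hat\psi+i\delta F_1+\delta^2F_2+O(|\delta|^32^{-|\eta|}),$$
$$F_1=-\frac{\omega\hat\psi''}{4\pi},\qquad F_2=-\frac{\omega\hat\psi'''}{24\pi^2}-\frac{\omega^2\hat\psi''''}{32\pi^2}.$$
With (10), this gives $|D|\le C|\delta|2^{-|\eta|}$ and the formula for $G_1$.

For a Morlet wavelet, $F_1$ and $F_2$ are real and $\hat\psi>0$ on $(0,\infty)$. Therefore
$$0\le|\hat\psi+i\delta F_1|-\hat\psi\le\delta^2F_1^2/(2\hat\psi).$$
The ratio $F_1^2/\hat\psi$ is $O(\omega)$ at zero, since $\hat\psi'(0)>0$, and has Gaussian decay at infinity. By (10), $|D|\le C\delta^22^{-|\eta|}$. Expanding the modulus gives $G_2=F_2+F_1^2/(2\hat\psi)$, as stated.

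Now let $|\delta|\ge1$. Since $|D|\le\|\psi\|_1$ and $G\in L^1$, it suffices to show that $\int|F|\,d\eta\le C|\delta|$. Let $U(r)=\exp(\pm2\pi ie^r)$, with the sign of $\alpha$, and let $y=2^\lambda t$. Then $|F|=|U(\delta\,\cdot)*\psi(y)|$.

Take a smooth $\zeta$ equal to $0$ for $r\le0$ and to $1$ for $r\ge1$. Put $U_2=\zeta e^{-r}U/(\pm2\pi i)$. Then $U=\mathbf 1_{r<0}+U_1+U_2'$, where $U_1$ and $U_2$ are $O(e^{-|r|})$. Because $\psi$ has zero mean, its convolution with a unit step has $L^1$ norm at most $\|u\psi\|_1$. Hence
$$\int|F|\,dy\le\|u\psi\|_1+|\delta|^{-1}\|U_1\|_1\|\psi\|_1+\delta^{-2}\|U_2\|_1\|\psi'\|_1\le C.$$
The claim follows from $|d\eta|=|\delta|\,dy/\log2$. ∎

**Lemma 5.** *Under the hypotheses of Theorem 2(c), write $R_0=R(\cdot,2^{-\mu}\alpha)$ and*
$$R_n(\eta)=\iint2^{n\gamma}G_n(\eta-\gamma+\alpha u)\,\Psi(u,\gamma)\,du\,d\gamma.$$
*For almost every $(\mu,\ell)$, the continuous function $\Theta=\operatorname{Re}(\overline{R_0}R_n)$ is not identically zero.*

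*Proof.* Since $\hat\psi$ is entire, it has no zeros in some interval $(0,\omega_1)$. For a Morlet wavelet, we take $\omega_1=\infty$. On the corresponding range of $\eta$, both $G$ and $G_n$ are analytic and tend to zero as $\eta\to\infty$.

We first show that $G_n\not\equiv0$ there. If $G_1\equiv0$, then $\operatorname{Im}(\overline{\hat\psi}\hat\psi')$ is constant on $(0,\omega_1)$, and this constant is zero because $\hat\psi(0)=0$. So $\hat\psi$ has constant phase on that interval. By analyticity, it is a multiple of a real function on $\mathbb R$, which is excluded. For $n=2$, integration by parts gives
$$32\pi^2\int G_2\,d\eta=\int_0^\infty\frac{\omega(\hat\psi'')^2}{\hat\psi}\,\frac{d\omega}{\log2}+\frac{\hat\psi''(0)}{3\log2}>0,$$
since $\hat\psi''(0)=b^2e^{-b/2}$.

Solutions of $f''=n\log(2)f'$ have the form $c_1+c_22^{n\eta}$, and only the zero solution vanishes at $+\infty$. Similarly, $G''\not\equiv0$. By analyticity, there is thus an $\eta_0$ in this range at which
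$$\kappa=G''\,\big(G_n''-n\log(2)G_n'\big)\ne0.$$

Let $\mu=\ell\to\infty$, and let $f(u,\gamma)$ be smooth near the origin and $O(2^{n|\gamma|})$ everywhere. Both second-order wavelets have zero mean, so Taylor's formula gives
$$\iint f\Psi=c\,4^{-\mu}\,\partial_u\partial_\gamma f(0,0)+O(8^{-\mu}),\qquad c=s\int u\psi^{\rm t}\int u\psi^{\rm f}\ne0.$$
Applying this to $R_0(\eta_0)$ and $R_n(\eta_0)$ shows that $16^\mu\Theta(\eta_0)\to|c|^2\alpha^2\kappa\ne0$.

Finally, $\Theta(\eta_0)$ is real-analytic in $(\mu,\ell)$. Indeed, dilated Morlet wavelets are holomorphic in these parameters and keep their Gaussian decay for small imaginary parts. A nonzero real-analytic function vanishes only on a null set. ∎

*Proof of Theorem 2.* Here $d(0)=\Lambda=\Omega=0$, so (a) follows from Theorem 1, and $M=|Y*\Psi|*\phi_T$.

By Lemma 4, the function $(X-Y)(\cdot,\lambda-\gamma)$ has supremum at most $C|\delta|^n2^{n\gamma}$. Its $L^1(dt)$ norm is at most $C|\delta|^n2^{n\gamma}/|\alpha|$. The kernel $|\psi^{\rm t}_\mu|*\phi_T$ has $L^1$ norm at most $C$ and supremum at most $C/T$. Convolving with it and integrating against $|\psi^{\rm f}_{\ell,s}(\gamma)|$ proves (b).

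For (c), take $(\mu,\ell)$ as in Lemma 5. Let $\lambda\to\infty$ with $\eta=\lambda-p(t)$ fixed. We have
$$X*\Psi(t,\lambda)=R_0(\eta)+\iint D(\eta-\gamma+\alpha u,2^\gamma\delta)\,\Psi(u,\gamma)\,du\,d\gamma.$$
By Lemma 4 and dominated convergence, the last term divided by $\delta^n$ is uniformly bounded and tends to $R_n(\eta)$. The function $R_0$ is analytic in $\eta$ and not identically zero, so its zeros are isolated. Taking moduli and using dominated convergence again,
$$\delta^{-n}(S_2x-M)\to\int\frac{\Theta}{|R_0|}(\eta+\alpha v)\,\phi_T(v)\,dv.$$
The function $\Theta/|R_0|$ is dominated by $|R_n|\in L^1$ and is nonzero on a set of positive measure. Convolution with a Gaussian is injective on $L^1$, so the limit is nonzero for some $\eta$. ∎

## Appendix C

*Proof of Theorem 3.* Let $\ell'=\mu-\beta_0$. Since $s=-\operatorname{sgn}\alpha$, the substitution $y=-2^{-\mu}\alpha u$ in the definition of $R$ gives
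$$R(\cdot,2^{-\mu}\alpha)=G*g_{\ell,s}*g_{\ell',s}.$$
The reflection $\beta\mapsto2\beta_0-\beta$ exchanges $\ell$ and $\ell'$. It therefore leaves this function unchanged, and hence also $m$.

Dilations are continuous in $L^1$, so $m$ is continuous. Since $G$ is Lipschitz and $g$ has zero mean, $|R|\le C2^{-\max(\ell,\ell')}$. This tends to zero as $|\beta|\to\infty$.

By symmetry, $\beta_0\in B$ and $\int_B(\beta-\beta_0)(m-\tau)_+\,d\beta=0$. The positive part is $1$-Lipschitz, so
$$\Big|\int_B(\beta-\beta_0)(S-\tau)_+\,d\beta\Big|\le|B|\,\|S-m\|_{L^1(B)},\qquad\int_B(S-\tau)_+\,d\beta\ge W/2.$$
Dividing gives the bound on $\hat\beta$. ∎

## Appendix D

**Lemma 6.** *Fix $v$. If $\|f_j\|_1\le A$ and $\int|\lambda-p_j(v)|\,|f_j(\lambda)|\,d\lambda\le A\Delta$ for all $j$, then*
$$\Big\|\sum_j|f_j|-\Big|\sum_jf_j\Big|\Big\|_1\le4A\,\Gamma(v).$$

*Proof.* Isolating the largest term at each $\lambda$ bounds the difference by $2\sum_{i<j}\min(|f_i|,|f_j|)$. Each minimum has integral at most $A$. Since $|p_i-p_j|\le|\lambda-p_i|+|\lambda-p_j|$, this integral is also at most $2A\Delta/|p_i-p_j|$. ∎

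**Lemma 7.** *If $\psi^{\rm t}=\psi^{\rm f}=g$ is a Morlet wavelet, then $k$ is continuous, $k(r)\le C\min(|r|,|r|^{-1})$, and $k(1)>k(-1)$.*

*Proof.* The kernel $k$ is Lipschitz with constant $\|g'\|_1\|ug\|_1$, and $k(0)=0$. A dilation gives $k(r)=k(1/r)$. This proves the first two claims.

Next, $k(\pm1)=\|g*g(\pm\,\cdot)\|_1$. Put $y=e^{b/4}$ and $c=\cos\pi t$. Up to the same positive Gaussian factor, the inverse Fourier transforms of $\hat g(\omega)^2$ and $\hat g(\omega)\hat g(-\omega)$ are
$$y^4e^{2\pi it}-2ye^{\pi it}+1\qquad\text{and}\qquad2-2yc.$$
The difference of their squared moduli is
$$(y^2-1)\big[(2yc-y^2-1)^2+(y^2-1)^2(y^2+2)\big],$$
which is positive because $y>1$. ∎

*Proof of Theorem 4.* Let $Y_j(v,\lambda)=a_j(v)G(\lambda-p_j(v))$. By Lemma 1, $X$ is within $CJ\min(1,(L+\Lambda)2^{-\lambda})$ of $|\sum_jy_j|$, where $|y_j|=Y_j$. This replacement produces the first term of (7).

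Since $w\le\Delta$, Lemma 6 applies to the functions $y_j(v,\cdot)$ with $A=c_0$. Replacing $|\sum_jy_j|$ by $\sum_jY_j$ thus changes the coefficients by at most $C'c_0\bar\Gamma$ in $L^1(d\lambda)$.

We next replace $Y_j*\Psi(v,\lambda)$ by
$$f_j(v,\lambda)=c_0\,a_j(v)\int\psi^{\rm f}_{\ell,s}\big(\lambda-p_j(v)+2^{-\mu}\alpha_j(v)u\big)\,\psi^{\rm t}(u)\,du.$$
For this, we use the bound on (9) with $q=1$, together with
$$\|H\|_1\le C'c_0,\qquad\|H'\|_1\le C'c_02^\ell,\qquad\|H-c_0\psi^{\rm f}_{\ell,s}\|_1\le C'c_02^\ell w.$$
For each $j$, the cost in $L^1(d\lambda)$ after averaging is at most $C'c_0(\Lambda2^{-\mu}+2^{\ell-\mu}\Omega_j+2^\ell w)$.

Changes of variables give
$$\|f_j(v,\cdot)\|_1=c_0\,a_j(v)\,k\big(-s2^{\ell-\mu}\alpha_j(v)\big),\qquad\int|\lambda-p_j(v)|\,|f_j|\,d\lambda\le C'c_0\Delta.$$
By Lemma 6, replacing $|\sum_jf_j|$ by $\sum_j|f_j|$ costs $C'c_0\bar\Gamma$. In $\int\chi|f_j|\,d\lambda$, replacing $\chi(\lambda)$ by $\chi(p_j(v))$ costs $C'c_0\Delta$. After averaging in $v$, what remains is $c_0\int\chi(\lambda)k(-s2^{\ell-\mu}\alpha)\,d\nu$. ∎

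*Proof of Corollary 1.* Apply (7) to $x_N$ with the test function $\chi(\cdot-N)$. The first term tends to zero as $N\to\infty$ by dominated convergence, and the others do not depend on $N$. As $Q\to\infty$, we have $w\to0$ while $C'$ stays fixed.

Now let $\ell\to\infty$ with $\mu=\ell+\beta$. Then $\Lambda2^{-\mu}$, $\Delta$, and $\Omega_j$ tend to zero, and $\Gamma\to0$ boundedly almost everywhere. Since $|\psi^{\rm t}_\mu|*\phi_T$ converges in $L^1$, it follows that $\bar\Gamma\to0$. This proves the limit.

Uniqueness follows by Mellin deconvolution. Let $\nu_\chi$ be the $\alpha$-marginal of $\chi\nu$, restricted to $\alpha\ne0$. For $j\in\{0,1\}$, put
$$\tilde k_j(y)=\int k(r)\operatorname{sgn}(r)^j|r|^{iy}\,\frac{dr}{|r|}.$$
For real $y$, Fubini's theorem gives
$$\int\mathcal K_\chi(r)\operatorname{sgn}(r)^j|r|^{iy}\,\frac{dr}{|r|}=\tilde k_j(y)\int\operatorname{sgn}(\alpha)^j|\alpha|^{-iy}\,d\nu_\chi(\alpha).$$
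By Lemma 7, each $\tilde k_j$ is holomorphic for $|\operatorname{Im}y|<1$. Neither vanishes identically, because the even and odd parts of $k$ are both nonzero. Their real zeros are therefore isolated.

The last integral is continuous in $y$, so it is determined for every $y$. Adding and subtracting the cases $j=0$ and $j=1$ gives the Fourier transform, in the variable $\log|\alpha|$, of $\nu_\chi$ on each half-line. Hence $\nu_\chi$ is determined. Varying $\chi$ determines $\nu$ on $\{\alpha\ne0\}$. ∎
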